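# How Many Agents Are Needed? Sharp Bounds for Convexity and Optimality in LQG Mean-Field Social Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-horizon social optimization model of Qiu, Huang and Xie, which has bounded coefficients, multiplicative noise and possibly indefinite weights. Let $\delta_N$ and $\delta_\infty$ be the convexity moduli of the $N$-agent cost and of its mean-field limit. We prove $|\delta_N-\delta_\infty|=O(N^{-1/2})$ and show that this order is attained. When the problem of an isolated agent is strictly more convex than the mean-field problem, we find the order of $\delta_\infty-\delta_N$ up to an error $O(1/N)$. For constant coefficients in that regime, the slowest rate is $\log N/N$ in state dimension one and $N^{-(2n-1)/(4n-3)}$ in dimension $n\ge2$.

We then consider all models with a fixed coefficient bound and $\delta_\infty\ge\delta$. Once $N$ exceeds a multiple of $\delta^{-2}$, the best decentralized control has worst-case loss of order $1/(N\delta^3)$ per agent. The usual mean-field state feedback is far worse. The logarithm of the population that it needs to guarantee loss at most one has order $\delta^{-1/2}$, or $\delta^{-1/4}$ for semidefinite weights. These loss lower bounds use three state coordinates and at most two controls.

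## 1. Introduction

Let $W_1,\dots,W_N$, $N\ge2$, be independent scalar Brownian motions with augmented filtration $(\mathcal F_t)_{t\le T}$. Agent $i$ has a state $x_i\in\mathbb R^n$ and a control $u_i\in\mathbb R^m$, related by

$$dx_i=(Ax_i+Bu_i+Fx^{(N)})dt+(Cx_i+Du_i+\tilde Fx^{(N)})dW_i,\qquad x_i(0)=\xi_0,\tag{1}$$

where $x^{(N)}=\frac1N\sum_jx_j$. Together the agents minimize

$$\mathcal J_N(u)=\frac1N\sum_i\mathbb E\Big\{\int_0^T\big(|x_i-\Gamma x^{(N)}-\eta|_Q^2+|u_i|_R^2\big)dt+|x_i(T)-\bar\Gamma x^{(N)}(T)-\bar\eta|_G^2\Big\}.\tag{2}$$

This is the model of Qiu, Huang and Xie [1], with their social cost multiplied by $2/N$. Their paper has two main parts.

- It gives sufficient conditions for convexity that are low-dimensional and independent of $N$.
- Under uniform convexity and solvability of a consistency condition, it constructs a state feedback with loss $O(N^{-1/2})$ per agent, extending [2].

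For fixed data, better loss rates are now known. Arabneydi and Mahajan [3] obtain $O(1/N)$ with definite weights. Huang and Yang [4] obtain $O(1/N)$ with indefinite weights and controlled diffusion, and they characterize asymptotic solvability by two limiting Riccati equations. Wang and Zhang [5] derive finite-$N$ Riccati equations with multiplicative noise, and [6] solves finite-population decentralized problems exactly. These results do not say how large $N$ must be, or how the loss depends on the amount of convexity. To our knowledge, the sharp answers below are new.

There are two difficulties.

1. Near the boundary of convexity, the limiting Riccati equations become singular, so they cannot be expanded in $1/N$. We work with the quadratic forms instead. The fluctuation of $x^{(N)}$ excites the nearly flat directions of the cost, and adaptedness limits how much of it can be exploited. The resulting scalar equation resembles that for an eigenvalue at the edge of the continuous spectrum in the Friedrichs model [10].
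2. Under the feedback gain $\Theta$ of [1], the fluctuation is governed by $A+B\Theta+F$. The role of this matrix is known from the infinite-horizon theory [5], and destabilization by large gains is classical [11]. Gronwall's inequality alone does not give its sharp finite-horizon growth. We use a clock built from the Riccati equation.

Our contributions are as follows.

- The mean-field problem determines the convexity modulus to within $O(N^{-1/2})$, and no better in general (Theorem 3.1).
- If an isolated agent's problem is strictly more convex than the mean-field problem, one scalar equation gives the order of the error up to $O(1/N)$ (Theorem 3.2). For constant coefficients we find the slowest rate in each dimension (Corollary 3.3).
- In the worst case over bounded models with margin $\delta$, the best decentralized control needs of order $\delta^{-3}$ agents to bring the loss below one (Theorem 5.3). The feedback of [1] needs a stretched-exponential number (Theorem 5.4). The lower bounds are for $n\ge3$, and the first also uses $m\ge2$.

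Section 2 sets up the problems, and Section 3 treats convexity. Section 4 describes the controls, and Section 5 estimates their losses. Section 6 gives the extremal examples, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Problem Formulation

*Notation.* We write $\varepsilon=1/N$ and $|x|_S^2=x^\top Sx$, and use the spectral norm for matrices. For a family $z=(z_1,\dots,z_N)$, its average is $z^{(N)}$, and
$$\|z\|^2=\varepsilon\sum_i\mathbb E\int_0^T|z_i|^2dt.$$
The weighted version is $\|z\|_S^2$. A single process is treated as a constant family. The relation $f\asymp g$ means that $f/g$ is bounded above and below by positive constants. Put
$$\hat A=A+F,\quad \hat C=C+\tilde F,\quad \hat Q=(I-\Gamma)^\top Q(I-\Gamma),\quad \hat G=(I-\bar\Gamma)^\top G(I-\bar\Gamma).$$
Let $\mathcal C(y)=\int_0^T|y|_Q^2dt+|y(T)|_G^2$, and define $\hat{\mathcal C}$ likewise from $\hat Q,\hat G$.

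The following assumption holds throughout.

**(A)** The data are deterministic and measurable, and $Q,R,G$ are symmetric. A number $K$ bounds the supremum norms of all matrix coefficients, as well as $|\xi_0|$, $|\bar\eta|$ and $\|\eta\|_{L^2}$.

Positive constants $L,c$ may change from line to line and depend only on $K,T,n,m$. In Section 3.2 and Appendix A they may depend on the model, but not on $N$.

**Problem 1.** Minimize $\mathcal J_N$ over the set $\mathcal U_c$ of square-integrable $(\mathcal F_t)$-progressive controls.

**Problem 2.** Minimize $\mathcal J_N$ over the subset $\mathcal U_d$ in which each $u_i$ is adapted to $W_i$.

The *loss* of a control is $\mathcal L_N(u)=\mathcal J_N(u)-\inf_{\mathcal U_c}\mathcal J_N$.

We also use two one-agent problems. Replacing $x^{(N)}$ by $\mathbb Ex$ in (1)–(2) gives the *mean-field* cost $\mathcal J_\infty$. Replacing it by $0$ gives the *individual* cost $\mathcal J_{\rm ind}$. For $*\in\{N,\infty,{\rm ind}\}$, let $\mathcal Q_*$ be the quadratic form obtained by setting $\xi_0,\eta,\bar\eta$ to zero. Its *convexity modulus* is
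$$\delta_*=\inf_{\|u\|=1}\mathcal Q_*(u).$$
The uniform convexity assumption of [1] is $\delta_N>0$. Replacing $R$ by $R-\lambda I$ lowers every modulus by $\lambda$.

Gronwall's inequality gives $\sup_t\varepsilon\sum_i\mathbb E|x_i(t)|^2\le L(|\xi_0|^2+\|u\|^2)$. Let $v$ be a mean-field control with state $\alpha$, and let $(v_i,\alpha_i)$ be its copies driven by $W_i$. By independence and Gronwall's inequality, the states of (1) under $(v_i)$ satisfy

$$\sup_t\mathbb E\big(|x_i-\alpha_i|^2+|x^{(N)}-\mathbb E\alpha|^2\big)\le L\varepsilon(|\xi_0|^2+\|v\|^2).\tag{3}$$

The next fact is essentially in [8].

**Lemma 2.1.** $\delta_{\rm ind}\ge\delta_\infty$.

*Proof.* Let $s>0$. Suppose $v$ vanishes on $[0,s]$ and is adapted to the increments of $W$ after $s$. The control $\operatorname{sign}(W(s))v$ and its individual state have mean zero. Hence
$$\mathcal Q_{\rm ind}(v)=\mathcal Q_\infty(\operatorname{sign}(W(s))v)\ge\delta_\infty\|v\|^2.$$
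Such controls are dense, by martingale convergence as $s\downarrow0$. ∎

We use the following result of Sun, Li and Yong [7, Theorem 4.5]. If $\delta_{\rm ind}>0$, then the Riccati equation

$$\dot P+PA+A^\top P+C^\top PC+Q=\Theta^\top\Upsilon\Theta,\qquad P(T)=G,\tag{4}$$

where $\Upsilon=R+D^\top PD$ and $\Theta=-\Upsilon^{-1}(B^\top P+D^\top PC)$, has a continuous solution with $\Upsilon$ uniformly positive definite. For all vectors $y,w$, it follows that

$$|y|^2_{\dot P+Q}+2\langle Py,Ay+Bw\rangle+|Cy+Dw|_P^2+|w|_R^2=|w-\Theta y|_\Upsilon^2.\tag{5}$$

For $a\in L^2(0,T;\mathbb R^m)$, let $z^a$ solve $\dot z=\hat Az+Ba$, $z(0)=0$, and put
$$q(a)=\hat{\mathcal C}(z^a)+\int_0^T\big(|a|_R^2+|\hat Cz^a+Da|_P^2\big)dt.$$
In the mean-field problem, write $y=\alpha-\mathbb E\alpha$ and $w=v-\mathbb Ev$. Itô's formula for $|y|_P^2$ and (5) give

$$\mathcal Q_\infty(v)=\|w-\Theta y\|_\Upsilon^2+q(\mathbb Ev).\tag{6}$$

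Every $a$ is the mean of a control with $w=\Theta y$. Therefore $q\ge0$ when $\delta_\infty\ge0$.

## 3. Convexity

We use the mean–deviation decomposition, as in [3]. With zero initial data, put
$$z=x^{(N)},\quad a=u^{(N)},\quad y_i=x_i-z,\quad w_i=u_i-a,\quad \sigma_i=Cy_i+Dw_i+\hat Cz+Da.$$
With $dM=\varepsilon\sum_j\sigma_jdW_j$, we have

$$dz=(\hat Az+Ba)dt+dM,\qquad dy_i=(Ay_i+Bw_i)dt+\sigma_idW_i-dM,\tag{7}$$

$$\mathcal Q_N(u)=\varepsilon\sum_i\mathbb E\,\mathcal C(y_i)+\|w\|_R^2+\mathbb E\,\hat{\mathcal C}(z)+\|a\|_R^2.\tag{8}$$

The average over $i$ of the quadratic variation matrices of $y_i$ has density

$$(1-\varepsilon)\,\varepsilon\sum_i\sigma_i\sigma_i^\top.\tag{9}$$

Define $z^a$ pathwise. Then $r=z-z^a$ solves $dr=\hat Ar\,dt+dM$, so

$$\sup_t\mathbb E|r(t)|^2\le L\varepsilon\|u\|^2.\tag{10}$$

### 3.1. Case 1: Arbitrary weights

**Theorem 3.1.** Under (A), $|\delta_N-\delta_\infty|\le L/\sqrt N$. There is a constant-coefficient model with $\delta_\infty-\delta_N=1/\sqrt N$ for every $N$.

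*Proof.* Testing with independent copies of a mean-field control and using (3) gives $\delta_N\le\delta_\infty+L\sqrt\varepsilon$.

For the other inequality, fix $u\in\mathcal U_c$. We remove the noise from the mean and give the lost variance back to the deviations. Let $y_i'(0)=0$ and
$$dy_i'=(Ay_i'+Bw_i)dt+(1-\varepsilon)^{-1/2}\Big(\sigma_i'dW_i-\varepsilon\sum_j\sigma_j'dW_j\Big),$$
where $\sigma_i'=Cy_i'+Dw_i+\hat Cz^a+Da$. Let $\mathcal Q'(u)$ be the right side of (8) with $(y',z^a)$ in place of $(y,z)$.

Suppose first that $\delta_\infty>0$, so that $P$ exists by Lemma 2.1. Since $\sum_iy_i'=0$ and $\sum_iw_i=0$,
$$\varepsilon\sum_i|\sigma_i'|_P^2=\varepsilon\sum_i|Cy_i'+Dw_i|_P^2+|\hat Cz^a+Da|_P^2.$$
The rescaling cancels the factor $1-\varepsilon$ in (9). Itô's formula and (5) now give
$$\mathcal Q'(u)=\|w-\Theta y'\|_\Upsilon^2+\mathbb Eq(a)\ge0.$$
For a general model, apply this with $R-\lambda I$ and let $\lambda\uparrow\delta_\infty$. We obtain $\mathcal Q'(u)\ge\delta_\infty\|u\|^2$.

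By (10), the inequality $(1-\varepsilon)^{-1/2}-1\le\varepsilon$ and Gronwall's inequality,
$$\sup_t\varepsilon\sum_i\mathbb E|y_i-y_i'|^2\le L\varepsilon\|u\|^2.$$
Hence $|\mathcal Q_N(u)-\mathcal Q'(u)|\le L\sqrt\varepsilon\|u\|^2$, with a constant that does not involve $P$. Sharpness is shown in Example 6.1. ∎

### 3.2. Case 2: $\delta_{\rm ind}>\delta_\infty$

In this case, lowering $R$ destroys convexity through a collective motion before it does so for an isolated agent. Replace $R$ by $R-\delta_\infty I$. This leaves $\delta_\infty-\delta_N$ unchanged and gives $\delta_\infty=0<\delta_{\rm ind}$.

The form $q$ is nonnegative and differs from $\int|a|_\Upsilon^2$ by a compact form. Its kernel $\mathcal K$ therefore has finite dimension $\ell$, and $q$ is coercive on $\mathcal K^\perp$. Moreover $\ell\ge1$. Otherwise (6) and the bound $\|v\|\le L(\|w-\Theta y\|+\|\mathbb Ev\|)$ would give $\delta_\infty>0$.

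Each $a\in\mathcal K$ satisfies the stationarity system

$$\begin{aligned}
&\Upsilon a=-B^\top p^a-D^\top P\hat Cz^a,\\
&-\dot p^a=\hat A^\top p^a+\hat Qz^a+\hat C^\top P(\hat Cz^a+Da),\qquad p^a(T)=\hat Gz^a(T).
\end{aligned}\tag{11}$$

In particular, $a$ is bounded. Choose an $L^2$-orthonormal basis $e_1,\dots,e_\ell$ of $\mathcal K$. Let $e,p,g$ be the matrices with columns $e_l$, $p_l=p^{e_l}$ and $g_l=\hat Cz^{e_l}+De_l$.

Write $A_\Theta=A+B\Theta$ and $C_\Theta=C+D\Theta$. For $s\in[0,1)$ and an integrable symmetric matrix function $V$, define
$$\mathcal S_s[V]=V+C_\Theta\Sigma C_\Theta^\top,\qquad \dot\Sigma=A_\Theta\Sigma+\Sigma A_\Theta^\top+(1-s)\mathcal S_s[V],\quad\Sigma(0)=0.$$
Lyapunov equations preserve positivity, so $\mathcal S_s$ is linear and order preserving. Subtracting the equations for $s=0$ and $s=\varepsilon$ shows that, for $V\ge0$,

$$0\le\mathcal S_0[V]-\mathcal S_\varepsilon[V]\le L\varepsilon\|V\|_{L^1}I.\tag{12}$$

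Finally, put
$$S=\mathcal S_0[gg^\top],\qquad H(t)=\int_0^te^\top e\,ds,\qquad \phi(\mu)=\int_0^T\operatorname{tr}\big[(H+\mu I)^{-1}p^\top Sp\big]dt.$$
The function $\phi$ is continuous and nonincreasing, with $0\le\phi(\mu)\le L/\mu$. Thus the equation
$$N\mu=1+\phi(\mu)$$
has a unique positive solution $\mu_N$. It satisfies $\mu_N\ge1/N$ and $\mu_N\to0$.

**Theorem 3.2.** Under (A) and $\delta_{\rm ind}>\delta_\infty$,
$$c\mu_N-L/N\le\delta_\infty-\delta_N\le L\mu_N.$$

*Proof.* See Appendix A. ∎

Now let the coefficients be constant. Then $P$, $e$, $p$ and $S$ are analytic. Choose the orthonormal basis so that each subspace $\{a\in\mathcal K:a(t)=O(t^k)\text{ as }t\to0\}$ is spanned by basis elements. Let $k_l$ and $j_l$ be the orders of vanishing at $0$ of $e_l$ and $p_l^\top Sp_l$, allowing $j_l=\infty$. Set
$$\theta=\min_l\frac{j_l+1}{2k_l+1}.$$

**Corollary 3.3.** Suppose the coefficients are constant and $\delta_{\rm ind}>\delta_\infty$. As $N\to\infty$:

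1. if $\theta>1$, then $|\delta_\infty-\delta_N|=O(1/N)$;
2. if $\theta=1$, then $\delta_\infty-\delta_N\asymp\log N/N$;
3. if $\theta<1$, then $\delta_\infty-\delta_N\asymp N^{-1/(2-\theta)}$.

Always $\theta\ge1/(2n-1)$, and equality occurs for every $n$. The slowest rate among such models is therefore $\log N/N$ for $n=1$ and $N^{-(2n-1)/(4n-3)}$ for $n\ge2$.

*Proof.* Write $e_l(t)=t^{k_l}(v_l+O(t))$. By the choice of basis, the vectors $v_l$ with a common order are linearly independent. Let $E_t=\operatorname{diag}(t^{k_l+1/2})$. As $t\downarrow0$, the matrix $E_t^{-1}H(t)E_t^{-1}$ tends to the Gram matrix of the functions $s^{k_l}v_l$ on $[0,1]$, which is positive definite. Analyticity gives $H(t)>0$ for $t>0$. Hence $cE_t^2\le H(t)\le LE_t^2$ on $(0,T]$, and
$$\phi(\mu)\asymp\sum_l\int_0^T\frac{p_l^\top Sp_l}{t^{2k_l+1}+\mu}\,dt.$$
As $\mu\to0$, the quantity $1+\phi(\mu)$ has order $1$, $\log(1/\mu)$ or $\mu^{\theta-1}$ in the three cases. Theorem 3.2 gives the rates.

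Suppose $a\in\mathcal K$ and $a=O(t^n)$. Then $z^a=O(t^{n+1})$, and (11) gives $B^\top\exp(-\hat A^\top t)p^a(0)=O(t^n)$. By the Cayley–Hamilton theorem, this function vanishes identically. After eliminating $a$ by (11), the pairs $(z^a,p^a)$ and $(0,\exp(-\hat A^\top t)p^a(0))$ solve the same linear initial value problem. So $a=0$. This proves $k_l\le n-1$ and hence $\theta\ge1/(2n-1)$. Example 6.2 attains equality. ∎

**Remark 3.4.** If $\ell=1$, then $S=O(t^{2k_1})$, so $\theta\ge1$. If also $D=0$, then $S=O(t^{2k_1+2})$, so $\theta>1$. Thus the fractional powers in Corollary 3.3 require several flat directions. With one flat direction, the logarithm requires control-dependent noise.

## 4. Decentralized control design

For $0<\delta\le1/2$, let $\mathfrak M_\delta$ be the class of models satisfying (A), with $K,T,n,m$ fixed, for which $\delta_\infty\ge\delta$. Let $\mathfrak M_\delta^+$ be the subclass with $Q,G\ge0$ and $R\ge\delta I$.

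For a model in $\mathfrak M_\delta$, the cost $\mathcal J_\infty$ has a unique minimizer $v$, and $\|v\|\le L/\delta$. Let $\alpha$ be its state, and put
$$\hat x=\mathbb E\alpha,\qquad \psi=Q(\alpha-\Gamma\hat x-\eta),\qquad \bar\psi=G(\alpha(T)-\bar\Gamma\hat x(T)-\bar\eta).$$
The optimality system [9] is

$$\begin{aligned}
&Rv+B^\top Y+D^\top\beta=0,\qquad Y(T)=\bar\psi-\bar\Gamma^\top\mathbb E\bar\psi,\\
&dY=-\big(A^\top Y+C^\top\beta+F^\top\mathbb EY+\tilde F^\top\mathbb E\beta+\psi-\Gamma^\top\mathbb E\psi\big)dt+\beta\,dW.
\end{aligned}\tag{13}$$

The standard linear BSDE estimate gives $\|Y\|+\|\beta\|\le L/\delta$. System (13) expresses the consistency requirement of [1], with $Y$ the sum of their two adjoint processes.

As in (6), $\mathcal J_\infty$ equals $\|w-\Theta y\|_\Upsilon^2$ plus a functional of $\mathbb Ev$. Therefore $v=\Theta\alpha+\Theta_2$, where $\Theta_2=\mathbb Ev-\Theta\hat x$. This law has two implementations:
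$$v_i=\Theta\alpha_i+\Theta_2,\qquad\qquad \tilde u_i=\Theta\tilde x_i+\Theta_2.$$
The first uses the copies $\alpha_i$ driven by $W_i$, so $\mathbf v=(v_i)$ belongs to $\mathcal U_d$. The second uses the realized states $\tilde x_i$ of (1). It is the feedback of [1], and the feedbacks in [4, 5] have the same form.

## 5. Asymptotic social optimality

Set $\omega=\delta^{-1/2}$ when working in $\mathfrak M_\delta$, and $\omega=\delta^{-1/4}$ when working in $\mathfrak M_\delta^+$.

### 5.1. Preliminary estimates

The first lemma follows the Fréchet derivative approach of [1], with the dependence on $\delta$ made explicit.

**Lemma 5.1.** For a model in $\mathfrak M_\delta$ and any $h\in\mathcal U_c$,
$$|\mathcal J_N(\mathbf v+h)-\mathcal J_N(\mathbf v)-\mathcal Q_N(h)|\le L\sqrt\varepsilon\,\delta^{-1}\|h\|.$$

**Lemma 5.2.** In either class, $|P|\le L/\delta$, and the transition matrix $\Phi$ of $A+B\Theta+F$ satisfies $|\Phi(t,s)|\le\exp(L\omega)$ for $s\le t$.

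Both lemmas are proved in Appendix B.

### 5.2. Optimality loss

**Theorem 5.3.**

(i) For every model in $\mathfrak M_\delta$ and $N\ge L\delta^{-2}$, we have $\mathcal L_N(\mathbf v)\le L/(N\delta^3)$.

(ii) Let $T=1$, $K\ge3$, $n\ge3$ and $m\ge2$. There is a constant-coefficient model in $\mathfrak M_\delta$ such that
$$\mathcal L_N(u)\ge\frac1{16N\delta^3}\qquad\text{for all }N\ge2\text{ and all }u\in\mathcal U_d.$$
In this model the loss is infinite for $N\le\delta^{-2}$.

*Proof.* For $N\ge L\delta^{-2}$, Theorem 3.1 gives $\delta_N\ge\delta/2$. By Lemma 5.1,
$$\mathcal L_N(\mathbf v)\le\sup_{s\ge0}\big(L\sqrt\varepsilon\,\delta^{-1}s-\delta s^2/2\big)\le L\varepsilon\delta^{-3}.$$
Part (ii) is Example 6.1. ∎

In particular, in the setting of (ii), Problem 2 achieves the rate $O(N^{-1/2})$ of [1] uniformly over $\mathfrak M_\delta$ exactly when $\delta$ is at least of order $N^{-1/6}$.

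**Theorem 5.4.** Consider either $\mathfrak M_\delta$ with $\omega=\delta^{-1/2}$, or $\mathfrak M_\delta^+$ with $\omega=\delta^{-1/4}$.

(i) For every model in the class and $N\ge\exp(L\omega)$, we have $\mathcal L_N(\tilde u)\le\exp(L\omega)/N$.

(ii) Let $T=1$, $K\ge3$ and $n\ge3$. The class contains a constant-coefficient model such that, for all $N\ge2$,
$$\delta_N\ge\delta\qquad\text{and}\qquad\mathcal L_N(\tilde u)\ge\frac{\exp(\omega/2)}{200N}.$$

*Proof.* Put $r=\tilde x^{(N)}-\hat x$, $\chi_i=\tilde x_i-\alpha_i$ and $h_i=\tilde u_i-v_i=\Theta\chi_i$. These processes are square integrable because $\Theta$ is bounded. If $\tilde\sigma_i$ is the diffusion coefficient of $\tilde x_i$, then
$$dr=(A+B\Theta+F)r\,dt+\varepsilon\sum_i\tilde\sigma_idW_i,\qquad\|\tilde\sigma\|\le L(\delta^{-1}+\|h\|).$$
Powers of $1/\delta$ can be absorbed into $\exp(L\omega)$. Lemma 5.2 therefore gives

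$$\|r\|^2\le\exp(L\omega)\,\varepsilon(1+\|h\|^2).\tag{14}$$

Next, $\chi_i(0)=0$ and
$$d\chi_i=(A\chi_i+Bh_i+Fr)dt+(C\chi_i+Dh_i+\tilde Fr)dW_i.$$
Let $\chi_i'$ solve this equation with the same $h_i$ and with $r$ replaced by $0$. Then $\sup_t\mathbb E|\chi_i-\chi_i'|^2\le L\|r\|^2$. Condition on the other Brownian motions and apply Lemma 2.1. This gives
$$\delta\|h_i\|^2\le\mathbb E\,\mathcal C(\chi_i')+\|h_i\|_R^2\le\mathbb E\,\mathcal C(\chi_i)+\|h_i\|_R^2+L\|r\|(\|h_i\|+\|r\|).$$
Since $h_i=\Theta\chi_i$, Itô's formula and (5) yield
$$\mathbb E\,\mathcal C(\chi_i)+\|h_i\|_R^2=\mathbb E\int_0^T\Big(2\langle P\chi_i,Fr\rangle+2\langle P(C\chi_i+Dh_i),\tilde Fr\rangle+|\tilde Fr|_P^2\Big)dt.$$
The right side is at most $L\delta^{-1}\|r\|(\|h_i\|+\|r\|)$. Thus $\|h\|\le L\delta^{-2}\|r\|$.

Combining this with (14) gives $\|h\|^2\le\exp(L_1\omega)\varepsilon(1+\|h\|^2)$ for some constant $L_1$. If $N\ge2\exp(L_1\omega)$, then $\|h\|^2\le2\exp(L_1\omega)\varepsilon$. Lemma 5.1, the bound $\mathcal Q_N(h)\le L\|h\|^2$ and Theorem 5.3(i) now prove (i). Part (ii) follows from Examples 6.3 and 6.4. ∎

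## 6. Examples

Here $T=1$, and unspecified data are zero. In Examples 6.1, 6.3 and 6.4, the state is $x_i=(x_i^0,X_i,Z_i)$, with $dx_i^0=0$ and $\xi_0=(1,0,0)$. These three examples satisfy (A) with $K=3$. They extend to larger dimensions by adding inert states and inert controls of weight one.

**Example 6.1 (the rate $N^{-1/2}$ and the loss $1/(N\delta^3)$).** Let $u_i=(u_i^1,u_i^2)$ and
$$dX_i=(x_i^0+u_i^1)dW_i,\qquad dZ_i=u_i^2\,dt.$$
Take $R=\operatorname{diag}(\delta-1,\delta)$, $G=\operatorname{diag}(-1,1,0)$ and $\bar\Gamma(x^0,X,Z)=(x^0-Z,-Z,0)$. The terminal cost of agent $i$ is $X_i^2+2X_iZ^{(N)}$.

With zero initial data, Itô's formula gives
$$\mathcal Q_N(u)=\delta\|u\|^2+2\varepsilon\sum_i\mathbb E\int_0^1X^{(N)}u_i^2\,dt,\qquad \|X^{(N)}\|^2=\varepsilon\big\|\sqrt{1-t}\,u^1\big\|^2.$$
Hence $\delta_N\ge\delta-\sqrt\varepsilon$. Equality is approached by concentrating $u^1$ near $t=0$ and taking $u_i^2=-X^{(N)}/\sqrt\varepsilon$. In the mean-field problem $\mathbb EX=0$, so the cross term vanishes. Therefore
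$$\delta_\infty=\delta,\qquad\delta_N=\delta-N^{-1/2}.$$

Now restore $\xi_0$ and put $s_i=1+u_i^1$. Then
$$\mathcal J_N(u)=\varepsilon\sum_i\mathbb E\int_0^1\Big(\delta(s_i-1)^2+2s_i-1+\delta|u_i^2|^2+2X^{(N)}u_i^2\Big)dt.$$
In $\mathcal U_c$, the best $u_i^2$ is $-X^{(N)}/\delta$. In $\mathcal U_d$, the $X_j$ are independent and centered, so the best $u_i^2$ is $-\varepsilon X_i/\delta$. After this minimization and the Itô isometry, the integrand becomes
$$\Big(\delta-\frac{\lambda(1-t)}\delta\Big)s_i^2+2(1-\delta)s_i+\delta-1,$$
where $\lambda=\varepsilon$ for Problem 1 and $\lambda=\varepsilon^2$ for Problem 2.

The infimum is $-\infty$ if $\lambda\ge\delta^2$. Otherwise it equals
$$\delta-1-\frac{(1-\delta)^2}{\delta}\int_0^1\frac{dt}{1-\lambda t/\delta^2}.$$
For $N>\delta^{-2}$, the two infima thus differ by at least
$$\frac{(1-\delta)^2(\varepsilon-\varepsilon^2)}{2\delta^3}\ge\frac1{16N\delta^3}.$$

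**Example 6.2 (the slowest rate in Corollary 3.3).** Let $f_1,\dots,f_n$ be the standard basis of $\mathbb R^n$. Take
$$Af_k=f_{k+1}\ (k<n),\quad Af_n=0,\quad B=f_1,\quad D=f_n,\quad R=1,\quad G=-\kappa I,$$
with $\kappa>0$ small enough that $\delta_{\rm ind}>0$. These data determine $P$ and the positive scalar function $\Upsilon$. By controllability,
$$\mathcal W=\int_0^1\Upsilon^{-1}\exp(A(1-t))BB^\top\exp(A^\top(1-t))\,dt>0.$$
Choose $\bar\Gamma=I-(\kappa\mathcal W)^{-1/2}$. Then
$$q(a)=\int_0^1\Upsilon a^2dt-|z^a(1)|^2_{\mathcal W^{-1}}.$$
By the minimum-energy formula, $q\ge0$. Its kernel consists of the functions
$$a(t)=-\Upsilon(t)^{-1}\sum_{k=0}^{n-1}\frac{(-t)^k}{k!}\xi_{k+1},\qquad\xi\in\mathbb R^n,$$
and (11) gives $p^a(0)=\xi$. By (6), $\delta_\infty=0<\delta_{\rm ind}$.

The basis element of order $n-1$ has $p_l(0)$ equal to a nonzero multiple of $f_n$. Also $S(0)=|e(0)|^2f_nf_n^\top$, and $e(0)\ne0$. So $j_l=0$ and $\theta=1/(2n-1)$.

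**Example 6.3 (feedback with indefinite weights).** Let $\omega=\delta^{-1/2}$ and
$$dX_i=-Z^{(N)}dt+x_i^0dW_i,\qquad dZ_i=u_i\,dt,$$
with $R=\delta$, $\bar\Gamma=I$ and $|x|_G^2=2XZ$. With zero initial data $X_i=X^{(N)}$, so $\delta_N=\delta_\infty=\delta$.

With the actual initial data, $X_i-X^{(N)}=W_i-W^{(N)}$ under every control. Itô's formula and completion of the square give
$$\mathcal L_N(u)=\delta\varepsilon\sum_i\mathbb E\int_0^1\big|u_i+(W_i-W^{(N)})/\delta\big|^2dt.$$
Likewise, the mean-field minimizer is $v=-W/\delta$, with $\hat x=(1,0,0)$. Equation (4) is solved by
$$|x|_P^2=2XZ-\frac{1-t}\delta X^2-\frac{(1-t)^2}{2\delta}(x^0)^2.$$
Hence $\tilde u_i=-X_i/\delta$. Under this feedback,
$$dX^{(N)}=-Z^{(N)}dt+dW^{(N)},\qquad dZ^{(N)}=-\omega^2X^{(N)}dt,$$
so $X^{(N)}(t)=\int_0^t\cosh(\omega(t-s))\,dW^{(N)}(s)$. Consequently
$$\mathcal L_N(\tilde u)=\frac{\|X^{(N)}\|^2}\delta=\frac{\omega^2+\sinh^2\omega}{4N}\ge\frac{\exp(2\omega)}{16N},\qquad\text{while}\qquad\mathcal L_N(\mathbf v)=\frac1{2N\delta}.$$

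**Example 6.4 (feedback with semidefinite weights).** Let $\omega=\delta^{-1/4}$ and
$$dX_i=(Z_i-2Z^{(N)})dt+x_i^0dW_i,\qquad dZ_i=u_i\,dt.$$
Take $R=\delta$, $\Gamma=\bar\Gamma=I$, $|x|_Q^2=X^2$ and
$$|x|_G^2=\sqrt2\,\omega^{-1}X^2+2\omega^{-2}XZ+\sqrt2\,\omega^{-3}Z^2\ge0.$$
Then $\delta_N\ge\delta$. Substitution in (4) gives $|x|_P^2=|x|_G^2+\sqrt2\,\omega^{-1}(1-t)(x^0)^2$.

The mean control does not affect the deviations and enters the cost only through its energy. Therefore $\mathbb Ev=0$, and the feedback is $\tilde u_i=-\omega^2X_i-\sqrt2\,\omega Z_i$. For the same reason, subtracting $\tilde u^{(N)}$ from every control shows that $\mathcal L_N(\tilde u)\ge\delta\|\tilde u^{(N)}\|^2$.

Solving the averaged equations gives $\tilde u^{(N)}(t)=-\int_0^tk(t-s)\,dW^{(N)}(s)$, where
$$k(t)=\frac{\omega}{\sqrt6}\big(\lambda_+\exp(\lambda_+t)-\lambda_-\exp(\lambda_-t)\big),\qquad\lambda_\pm=\frac{-\sqrt2\pm\sqrt6}2\,\omega.$$
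Since $k(t)\ge\frac15\omega^2\exp(\omega t/2)$ and $\delta\omega^4=1$,
$$\mathcal L_N(\tilde u)\ge\frac1{25N}\int_0^1(1-t)\exp(\omega t)\,dt\ge\frac{\exp(\omega/2)}{200N}.$$

## 7. Conclusion

For bounded models with mean-field margin $\delta$, in the dimensions covered by our examples, there are three different worst-case population sizes. Convexity requires of order $\delta^{-2}$ agents. A loss below one requires of order $\delta^{-3}$ agents under the best control adapted to each agent's own noise. The usual state feedback requires a stretched-exponential number.

For a fixed model with $\delta_{\rm ind}>\delta_\infty$, we have also found the order of the convexity error up to $O(1/N)$. When $\delta_{\rm ind}=\delta_\infty$, we have the sharp worst-case order $N^{-1/2}$ but no model-by-model classification.

## Appendix A. Proof of Theorem 3.2

We keep the normalization $\delta_\infty=0$ and the notation of Section 3. Put $\nu_i=w_i-\Theta y_i$. Every adapted square-integrable pair $(a,\nu)$ with $\sum_i\nu_i=0$ determines the control $u_i=a+\Theta(x_i-x^{(N)})+\nu_i$, and $\|u\|\le L(\|a\|+\|\nu\|)$.

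Project $a$ pathwise onto $\mathcal K$ and use martingale representation:
$$b=\int_0^Te^\top a\,dt,\qquad a^\perp=a-eb,\qquad b_t=\mathbb E[b\mid\mathcal F_t]=\mathbb Eb+\sum_i\int_0^t\zeta_i\,dW_i.$$
Define
$$\Delta(u)=\|\nu\|^2+\|a^\perp\|^2,\qquad\mathcal X(u)=2\varepsilon\sum_i\mathbb E\int_0^T\langle p\zeta_i,\sigma_i\rangle dt.$$

**Step 1. Expansion of the form.** We claim that

$$\big|\mathcal Q_N(u)-\|\nu\|_\Upsilon^2-\mathbb Eq(a^\perp)-\mathcal X(u)\big|\le L\big(\varepsilon\|u\|^2+\sqrt\varepsilon\|u\|\|a^\perp\|\big).\tag{15}$$

Itô's formula with (5), (8) and (9) gives
$$\mathcal Q_N(u)=\|\nu\|_\Upsilon^2-\varepsilon\|\sigma\|_P^2+\mathbb E\,\hat{\mathcal C}(z)+\|a\|_R^2+\|\hat Cz+Da\|_P^2.$$
Insert $z=z^a+r$. By (10), the right side equals
$$\|\nu\|_\Upsilon^2+\mathbb Eq(a)+2\mathbb E\Lambda(a)+O(\varepsilon\|u\|^2),$$
where
$$\Lambda(a)=\int_0^T\big\langle\hat Qz^a+\hat C^\top P(\hat Cz^a+Da),r\big\rangle dt+\langle\hat Gz^a(T),r(T)\rangle.$$
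With $r$ held fixed, $\Lambda$ is pathwise linear. We have $q(a)=q(a^\perp)$ and $\mathbb E|\Lambda(a^\perp)|\le L\sqrt\varepsilon\|u\|\|a^\perp\|$. Itô's formula for $\langle p_l,r\rangle$ and (11) give $\Lambda(e_l)=\int_0^T\langle p_l,dM\rangle$. By the Itô isometry, $2\mathbb E\Lambda(eb)=\mathcal X(u)$. This proves (15).

**Step 2. The constraint imposed by adaptedness.** Since $a$ is adapted,
$$e(t)(b-b_t)=\mathbb E[a^\perp(t)\mid\mathcal F_t]-a^\perp(t).$$
The Itô isometry and Fubini's theorem then give
$$\sum_i\mathbb E\int_0^T|\zeta_i|_H^2dt=\mathbb E\int_0^T|e(t)(b-b_t)|^2dt\le\|a^\perp\|^2.$$
Also $\mathbb E|b|^2\le\|u\|^2$. For $\mu>0$, it follows that

$$\sum_i\mathbb E\int_0^T|\zeta_i|^2_{H+\mu I}dt\le\|a^\perp\|^2+\mu\|u\|^2.\tag{16}$$

**Step 3. The noise.** Define
$$[\sigma]_\mu^2=\varepsilon\sum_i\mathbb E\int_0^T|p^\top\sigma_i|^2_{(H+\mu I)^{-1}}dt,$$
so that $[\sigma]_\mu^2\le L\|\sigma\|^2/\mu$. With $h=\hat Cz+Da$, we have
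$$\sigma_i=C_\Theta y_i+D\nu_i+h,\qquad dy_i=(A_\Theta y_i+B\nu_i)dt+\sigma_idW_i-\varepsilon\sum_j\sigma_jdW_j.$$
Treating $h$ as an arbitrary adapted input, these equations define a linear map $\sigma=\mathcal T(h,\nu)$, bounded uniformly in $N$. Since $\sum_iy_i=0$, formula (9) shows that

$$\sigma=\mathcal T(h,0)\quad\Longrightarrow\quad\varepsilon\sum_i\mathbb E\sigma_i\sigma_i^\top=\mathcal S_\varepsilon[\mathbb Ehh^\top].\tag{17}$$

For our control, $h=gb+\hat Cz^{a^\perp}+Da^\perp+\hat Cr$. Put $h^\circ(t)=g(t)b_t$. Conditioning on $\mathcal F_t$ and using (10) gives
$$\|h-h^\circ\|^2\le L(\|a^\perp\|^2+\varepsilon\|u\|^2).$$
Moreover $\mathbb Eb_tb_t^\top\le\|u\|^2I$. By (12) and (17), $[\mathcal T(h^\circ,0)]_\mu^2\le\phi(\mu)\|u\|^2$. Therefore

$$[\sigma]_\mu^2\le2\phi(\mu)\|u\|^2+L\mu^{-1}\big(\Delta(u)+\varepsilon\|u\|^2\big).\tag{18}$$

Let $\mu\ge\mu_N$, so that $\varepsilon(1+\phi(\mu))\le\mu$, and let $0<\kappa\le1$. Young's inequality, (16) and (18) give

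$$\begin{aligned}|\mathcal X(u)|&\le\kappa\big(\|a^\perp\|^2+\mu\|u\|^2\big)+\frac\varepsilon\kappa[\sigma]_\mu^2\\&\le\Big(\kappa+\frac{L\varepsilon}{\kappa\mu}\Big)\Delta(u)+\frac{L\mu}\kappa\|u\|^2.\end{aligned}\tag{19}$$

**Step 4. Lower bound on $\delta_N$.** Coercivity lets us fix $\kappa\in(0,1]$ such that
$$\|\nu\|_\Upsilon^2+\mathbb Eq(a^\perp)\ge3\kappa\Delta(u).$$
The right side of (15) is at most $\kappa\Delta(u)+L\varepsilon\|u\|^2$. Take $\mu=L_1\mu_N$ in (19). Since $\mu_N\ge\varepsilon$, a large constant $L_1$ makes the coefficient of $\Delta(u)$ there at most $2\kappa$. Hence $\mathcal Q_N(u)\ge-L\mu_N\|u\|^2$.

**Step 5. A test control.** Now set $\mu=\mu_N$. Write $\phi=\sum_l\phi_l$, where $\phi_l$ is defined with $\mathcal S_0[g_lg_l^\top]$ in place of $S$. Choose $l$ with $\phi_l(\mu)\ge\phi(\mu)/\ell$.

Let $u^0$ correspond to $(a,\nu)=(e_l,0)$. Its noise is $\sigma^0=\mathcal T(g_l,0)+\mathcal T(\hat Cr,0)$. By (10), (12), (17) and $\mu\ge\varepsilon$,
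$$\phi_l(\mu)-L\le[\mathcal T(g_l,0)]_\mu^2\le\phi_l(\mu),\qquad[\mathcal T(\hat Cr,0)]_\mu^2\le L.$$
Since $\varepsilon\phi(\mu)=\mu-\varepsilon$, the number $\Xi=\varepsilon[\sigma^0]_\mu^2$ satisfies

$$\frac\mu{2\ell}-L\varepsilon\le\Xi\le L\mu.\tag{20}$$

Define
$$\gamma_i=-\varepsilon(H+\mu I)^{-1}p^\top\sigma_i^0,\qquad U_t=\sum_i\int_0^t\gamma_i\,dW_i,$$
and let $u^1$ correspond to $a(t)=e(t)U_t$, $\nu=0$. By construction,
$$\sum_i\mathbb E\int_0^T|\gamma_i|^2_{H+\mu I}dt=\Xi.$$
Hence $\mathbb E|U_T|^2\le L$ and $\|u^1\|\le L$. Because $eU_T$ lies in $\mathcal K$ pathwise,
$$\Delta(u^1)\le\mathbb E\int_0^T|e(t)(U_t-U_T)|^2dt=\sum_i\mathbb E\int_0^T|\gamma_i|_H^2dt\le L\mu.$$
Estimate (19) with $\kappa=1$ then gives $|\mathcal X(u^1)|\le L\mu$.

Take $u=u^0+\lambda u^1$ with $0<\lambda\le1$. For this control, $\nu=0$ and $\|a^\perp\|^2\le L\lambda^2\mu$. Since $H(T)=I$, integration by parts gives $\zeta_i=\lambda(I-H)\gamma_i$. Using $0\le H(H+\mu I)^{-1}\le I$, we obtain
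$$\mathcal X(u)\le-2\lambda\Xi+L\varepsilon+\lambda^2\mathcal X(u^1).$$
Together with (15) and (20), this yields
$$\mathcal Q_N(u)\le-(\lambda/\ell-L\lambda^2)\mu+L\varepsilon.$$
Fix $\lambda$ small, independently of $N$. We have $\|u\|\le L$, and $\|u\|\ge1$ because $\mathbb Ea=e_l$. Therefore $\delta_N\le-c\mu_N+L/N$. ∎

## Appendix B. Proofs of the preliminary estimates

*Proof of Lemma 5.1.* Let $x_i$ be the states under $\mathbf v$. Let $\chi_i$ be the states under $h$ with zero initial data. Half of the quantity to be estimated is
$$\begin{aligned}\varepsilon\sum_i\mathbb E\Big\{&\int_0^T\big(\langle Q(x_i-\Gamma x^{(N)}-\eta),\chi_i-\Gamma\chi^{(N)}\rangle+\langle Rv_i,h_i\rangle\big)dt\\&+\big\langle G(x_i(T)-\bar\Gamma x^{(N)}(T)-\bar\eta),\chi_i(T)-\bar\Gamma\chi^{(N)}(T)\big\rangle\Big\}.\end{aligned}$$
Let $\psi_i,\bar\psi_i,Y_i,\beta_i$ be the copies driven by $W_i$ of the objects in (13). First replace $(x_i,x^{(N)})$ by $(\alpha_i,\hat x)$. Then replace $\psi^{(N)}$ and $\bar\psi^{(N)}$ by their expectations. By (3) and independence, the total error is at most $L\sqrt\varepsilon\,\delta^{-1}\|h\|$. What remains is
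$$\varepsilon\sum_i\mathbb E\Big\{\int_0^T\big(\langle\psi_i-\Gamma^\top\mathbb E\psi,\chi_i\rangle+\langle Rv_i,h_i\rangle\big)dt+\langle Y_i(T),\chi_i(T)\rangle\Big\}.$$
By Itô's formula for $\langle Y_i,\chi_i\rangle$ and (13), this equals
$$\mathbb E\int_0^T\big\langle F^\top(Y^{(N)}-\mathbb EY)+\tilde F^\top(\beta^{(N)}-\mathbb E\beta),\chi^{(N)}\big\rangle dt.$$
Independence bounds its absolute value by $L\sqrt\varepsilon\,\delta^{-1}\|h\|$. ∎

*Proof of Lemma 5.2.* Let $j$ be the individual cost started from the state $\xi$ at time $s$, with $\eta=\bar\eta=0$. By (5),

$$j(u)=|\xi|^2_{P(s)}+\mathbb E\int_s^T|u-\Theta x|_\Upsilon^2\,dt.\tag{21}$$

Extending controls by zero and using Lemma 2.1 shows that the quadratic part of $j$ is at least $\delta\|u\|^2$. Its linear part has norm at most $L|\xi|$, and $|j(0)|\le L|\xi|^2$. Since $\min j=|\xi|_{P(s)}^2$, we get $|P|\le L/\delta$. In $\mathfrak M_\delta^+$ we have $j\ge0$, so $|P|\le L$.

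Put $\rho(t)=\int_0^t\operatorname{tr}(\Theta^\top\Upsilon\Theta)\,ds$. Integrating the trace of (4) gives $\rho(T)\le L(1+\sup|P|)$. In both classes, therefore, $\rho(T)\le L\delta\omega^4$.

Fix $t\ge s$. Let $u^*$ minimize $j$. Let $u^0$, with state $x$, vanish on $[s,t]$ and follow the feedback $\Theta$ afterwards. Coercivity and (21) give
$$\delta\,\mathbb E\int_s^t|u^*|^2dr\le j(u^0)-j(u^*)=\mathbb E\int_s^t|\Theta x|_\Upsilon^2dr\le L(\rho(t)-\rho(s))|\xi|^2.$$
Let $\Psi$ be the transition matrix of $A+B\Theta$. The mean of the optimal state is $\Psi(\cdot,s)\xi$, and it also solves $\dot z=Az+B\,\mathbb Eu^*$. The Cauchy–Schwarz inequality yields
$$|\Psi(t,s)|\le L\Big(1+\sqrt{(t-s)(\rho(t)-\rho(s))/\delta}\Big).$$

Introduce the clock $\tau(t)=t+\rho(t)/(\delta\omega^4)$. Then $\tau(T)\le L$, $dt\le d\tau$, and
$$|\Psi(t,s)|\le L\big(1+\omega^2(\tau(t)-\tau(s))\big).$$
By variation of constants,
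$$\Phi(t,s)=\Psi(t,s)+\int_s^t\Psi(t,r)F(r)\Phi(r,s)\,dr.$$
For $\lambda>0$, let $f=\sup_{t\ge s}\exp(-\lambda(\tau(t)-\tau(s)))|\Phi(t,s)|$, which is finite. The last two displays imply
$$f\le L\omega^2+Lf\int_0^\infty(1+\omega^2x)\exp(-\lambda x)\,dx=L\omega^2+L\Big(\frac1\lambda+\frac{\omega^2}{\lambda^2}\Big)f.$$
Take $\lambda$ to be a sufficiently large constant multiple of $\omega$. Then $f\le L\omega^2$, and hence $|\Phi(t,s)|\le\exp(L\omega)$. ∎
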